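# NO MATRIX-VECTOR METHOD IS INSTANCE OPTIMAL FOR UNSYMMETRIC LINEAR EQUATIONS WHEN THE TRANSPOSE IS AVAILABLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** GMRES, LSQR, and USYMQR solve $Ax=b$ by different sequences of products with $A$ and its transpose $A^*$. We ask whether one method can be nearly as fast, on every system, as the best such sequence for that system. Arithmetic is exact, $A$ is accessible only through products, and only products are counted. We show that the gap is in general exponential. For large $\kappa$ and a residual tolerance $\varepsilon\le 1/2$, let $N=\kappa\operatorname{arccosh}(1/\varepsilon)$, which is essentially the worst-case cost of LSQR at condition number $\kappa$. We construct random, nearly symmetric matrices of condition number at most $\kappa$. Each can be inverted to a preassigned accuracy with $O(\log N)$ products and a bounded number of stored vectors, yet every randomized method needs $(1-o(1))N$ products on them. The best ratio that a method can guarantee is of order $N/\log N$. On the other hand, if $k$ products suffice for a normal matrix, a new parameter-free method needs at most $2k+1$. If $A^*A-AA^*$ has rank $r$, it needs $O((r+1)(k+1))$. For sufficiently small tolerances the order $r$ cannot be improved, and even for normal matrices no linear recurrence with bounded storage achieves a constant ratio.

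**Key words.** conjugate gradients, unsymmetric linear systems, normal matrices, matrix-vector complexity, instance optimality

**AMS subject classifications.** 65F10, 65Y20, 68Q17

**1. Introduction.** If $A$ is symmetric, everything that can be formed linearly from $b$ with $k$ matrix-vector products lies in one Krylov subspace. MINRES [17] finds the best vector in that subspace with one more product. It is thus optimal for each individual system without being told anything about the system. GMRES [20] has the same property for unsymmetric matrices as long as only products with $A$ are admitted. Its long recurrences cannot in general be avoided [8].

Saunders, Simon, and Yip [21] got around this obstacle by leaving the Krylov subspace. Their method USYMQR multiplies by both $A$ and $A^*$. It terminates, minimizes the residual, uses three-term recurrences, and becomes MINRES when $A=A^*$. But with two matrices the subspace is a matter of choice. The words of length at most $k$ in $A$ and $A^*$, applied to $b$, span up to $2^{k+1}-1$ dimensions, and GMRES, LSQR [18], and USYMQR each search a different small part. The authors of [21] found no type of problem on which their choice was clearly the best. Nachtigal, Reddy, and Trefethen [15] later showed that several standard iterations can each be far faster than the others. This leaves open whether there is a right choice, perhaps made adaptively or at random, that would do for $A$ and $A^*$ what MINRES does for a symmetric matrix.

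We prove that there is none. A matrix may possess an accurate approximate inverse that costs logarithmically many products, works for all right-hand sides, and needs neither inner products nor growing storage. Even so, the promise that such an inverse exists does not allow any method to improve on the worst-case bound for LSQR, not even in its leading constant. For large condition numbers this happens arbitrarily close to the symmetric matrices. We also show that the rank of $A^*A-AA^*$ governs how nearly optimal a method can be at all tolerances. For normal matrices the loss is at most a factor of two, plus one product.

Earlier optimality results are of two kinds. Those in [4], [16], [24] establish the near optimality of Krylov methods for symmetric matrices or for products with $A$ alone. Recent lower bounds for randomized methods concern the worst case over a class. The class is given by the condition number in the work of Dereziński, Epperly, and Meyer [5] and of Shamir [22], and by the location of the eigenvalues, for methods without the transpose, in [2]. The hard matrices for methods with the transpose in [5], [22] are symmetric, so MINRES is optimal on them and they exhibit no gap. We need systems that are easy, but whose easy solution cannot be discovered.

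The benchmark is defined and justified in § 2. In § 3 we show how to hide an orthogonal matrix in a short product, and in § 4 we use this to prove the main result, Theorem 3. Section 5 presents the new method. Two examples in § 6 show the limits of that result.

**2. Methods and schemes for unsymmetric matrices.** All matrices are real, and $*$ denotes the transpose. Norms are Euclidean or spectral, except for the Frobenius norm $\|\cdot\|_F$. We consider $Ax=b$ with $A$ nonsingular and $b\ne0$.

A *method* receives $b$ and a tolerance $\varepsilon$. It requests products $Av$ or $A^*v$ and finally returns a vector $x$. Each decision may be any Borel function of the input, the previous answers, and random numbers. The method *succeeds* if $\|b-Ax\|\le\varepsilon\|b\|$.

A *scheme* is a linear recurrence with fixed coefficients. Formally, a scheme of *length* $k$ consists of spaces $\mathcal V_0,\dots,\mathcal V_k$ of real polynomials in two noncommuting variables $z,z^*$, with

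$$\mathcal V_0=\operatorname{span}(1),\qquad \mathcal V_j\subset\mathcal V_{j-1}+\operatorname{span}(z_jg_j),\qquad g_j\in\mathcal V_{j-1},\quad z_j\in\{z,z^*\},\tag{2.1}$$

and an output $f\in\mathcal V_k$. We write $f(A)$ for the value at $z=A$, $z^*=A^*$. Computing $f(A)b$ takes $k$ products. The *width* $\max_j\dim\mathcal V_j$ is the number of vectors kept from one product to the next. Define

$$\rho_k(A,b)=\inf_f\ \|b-Af(A)b\|/\|b\|,\tag{2.2}$$

where $f$ ranges over the outputs of schemes of length $k$. Let $\operatorname{opt}=\operatorname{opt}(A,b,\varepsilon)$ be the least length of a scheme with relative residual at most $\varepsilon$.

On a given system GMRES, LSQR, and USYMQR, started from $b$, each carry out a scheme. So do their restarted, nested, and hybrid versions. We call a method *$R$-competitive* on a class if, on every system in the class, with probability at least $2/3$ it succeeds within $R(\operatorname{opt}+1)$ products. *Instance optimal* means competitive with a constant $R$.

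Schemes are fair competitors. We may run a fixed scheme, test the residual with one product, and fall back on LSQR if necessary. This is a method that always succeeds. Moreover, a scheme gives the same relative residual if the system is rotated, or enlarged by copies of $A$ with zero right-hand side. Theorem 1 below shows that on these enlarged systems no method does appreciably better than the best scheme.

We use the following standard property of Haar measure. Let $U$ be a Haar distributed orthogonal matrix, and let products with $U$ and $U^*$ be requested adaptively. The answers amount to a relation $UQ=P$, where $P$ and $Q$ have orthonormal columns. Conditionally on the answers,

$$U=PQ^*+P_\perp OQ_\perp^*,\tag{2.3}$$

where $P_\perp,Q_\perp$ are orthonormal bases of the complements and $O$ is Haar distributed. This follows from invariance, by induction on the number of requests. Several independent Haar matrices remain conditionally independent.

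THEOREM 1. *Let $A$ have order $n$, let $\mu>n(k+1)$ be an integer, and let $U$ be Haar distributed of order $n\mu$. Put $A'=U(A\otimes I_\mu)U^*$ and $b'=U(b\otimes e_1)$. If a method applied to $A'x=b'$ uses at most $k$ products, then for $0<t<1$,*

$$\Pr\big(\|b'-A'x\|^2<(1-t)\,\rho_k(A,b)^2\|b\|^2\big)\le\frac{n(k+1)}{t\mu}.\tag{2.4}$$

*Proof.* We may fix the random numbers of the method and assume that it uses exactly $k$ products. Identify $\mathbb R^n\otimes\mathbb R^\mu$ with the $n\times\mu$ matrices, on which $A\otimes I$ acts by left multiplication. Let $G_1,\dots,G_{k+1}$ be independent standard normal matrices of this size.

We generate $U$ as it is needed. At the start it is known on $\mathcal X_0=\operatorname{span}(be_1^*)$. Suppose that it is known on $\mathcal X_{j-1}$ when the method presents its $j$th vector $v_j$. By (2.3), $U^*$ maps the component of $v_j$ orthogonal to $U\mathcal X_{j-1}$ to a uniformly distributed direction in $\mathcal X_{j-1}^\perp$. For this direction we take the projection of $G_j$. Thus

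$$Z_j:=U^*v_j\in\mathcal X_{j-1}+\operatorname{span}(G_j).$$

Let $A_j$ be $A$ or $A^*$, as requested. We answer by generating $U(A_jZ_j)$ from further independent random numbers. Now $U$ is known on $\mathcal X_j=\mathcal X_{j-1}+\operatorname{span}(Z_j,A_jZ_j)$. Finally we generate $Z_{k+1}=U^*x$ in the same way from $G_{k+1}$.

Let $y$ be the projection of $e_1\in\mathbb R^\mu$ on the common null space of the $G_j$. This space is uniformly distributed and has codimension $n(k+1)$. Hence $y\neq0$ almost surely, and $\mathbb E(1-\|y\|^2)=n(k+1)/\mu$. Since $G_jy=0$,

$$\mathcal X_0y=\operatorname{span}(b),\qquad Z_jy\in\mathcal X_{j-1}y,\qquad \mathcal X_jy=\mathcal X_{j-1}y+\operatorname{span}(A_jZ_jy).$$

Therefore $Z_{k+1}y/\|y\|^2=f(A)b$ for some scheme of length $k$. Using $e_1^*y=\|y\|^2$, we obtain

$$\|b'-A'x\|=\|be_1^*-AZ_{k+1}\|_F\ge\frac{\|(be_1^*-AZ_{k+1})y\|}{\|y\|}\ge\|y\|\,\rho_k(A,b)\|b\|.$$

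Markov's inequality for $1-\|y\|^2$ gives (2.4). □

For symmetric matrices, reductions of this kind are due to Chewi et al. [3] and were developed further in [5], [22]. The proof above adapts their idea of exposing a random rotation gradually.

**3. A hiding process for orthogonal matrices.** Let $m=2^\ell$, and let $\mathcal G$ be the set of the $m^2$ signed permutation matrices

$$X^{u_1}Z^{v_1}\otimes\cdots\otimes X^{u_\ell}Z^{v_\ell},\qquad X=\begin{bmatrix}0&1\\1&0\end{bmatrix},\quad Z=\begin{bmatrix}1&0\\0&-1\end{bmatrix},\quad u_i,v_i\in\{0,1\}.\tag{3.1}$$

Each $\Gamma\in\mathcal G$ satisfies $\Gamma^*=\pm\Gamma$. For $\Gamma$ uniform on $\mathcal G$ and any matrix $J$,

$$\mathbb E\,\Gamma J\Gamma^*=\frac{\operatorname{tr}J}{m}\,I.\tag{3.2}$$

This is checked directly for $m=2$ and extends to all $\ell$ by tensor products and linearity.

Choose independent Haar matrices $U_1,\dots,U_6$ of order $m$. Choose independently a *key* $(\Gamma_1,\dots,\Gamma_4)$, uniform on $\mathcal G^4$, and put

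$$\Phi=VV',\qquad V=U_1\Gamma_1U_2\Gamma_2U_3,\qquad V'=U_4\Gamma_3U_5\Gamma_4U_6.\tag{3.3}$$

We will force $\Phi$ to be close to a prescribed matrix $W$. An observer who multiplies by the $U_i$ but lacks the key cannot tell that this has been done, even if the observer knows $W$.

Let $q=\lfloor m^{1/5}\rfloor$. A *test* is an adaptive, possibly randomized procedure that ends by accepting or rejecting. For each $i$ it requests at most $q$ products with $U_i$ or $U_i^*$. It has no access to the key.

THEOREM 2. *There are numbers $\omega_m\to0$ with the following property. Let $W$ be any orthogonal matrix of order $m$, let $\sigma>0$, and let $\mathcal E$ be the event $\|\Phi-W\|\le\sigma$. Then every test satisfies*

$$\Pr(\text{accept}\mid\mathcal E)\ge(1-\omega_m)\Pr(\text{accept}).\tag{3.4}$$

*The numbers $\omega_m$ do not depend on $W$, on $\sigma$, or on the test.*

*Proof.* We may assume that $m$ is large and that the test is deterministic. By adding requests, we may also assume that its record $\tau$ determines each $U_i$ on a subspace of dimension exactly $q$. Thus $U_iQ_i=P_i$, where $P_i,Q_i$ are $m\times q$ with orthonormal columns. We work with the law that is not conditioned on $\mathcal E$. Given $\tau$, the $U_i$ are then independent and of the form (2.3), and the key is still uniform and independent of them.

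The distance between two laws will mean the largest difference of the probabilities that they assign to an event. We first show that, given $\tau$, the law of $V$ is at distance $o(1)$ from Haar measure, uniformly in $\tau$.

Define the $q\times q$ matrices

$$C=P_2^*\Gamma_1^*Q_1,\qquad D=Q_2^*\Gamma_2P_3.$$

By (3.2), $\mathbb E\|C\|_F^2=\mathbb E\|D\|_F^2=q^2/m\le m^{-3/5}$. Put $\theta=m^{-11/20}$. By Markov's inequality, all but a fraction $2m^{-1/20}$ of the keys satisfy

$$\|C\|_F^2\le\theta,\qquad\|D\|_F^2\le\theta.\tag{3.5}$$

Fix such a key.

The law of $V$ is unchanged by $V\mapsto hVh'$ whenever $h,h'$ are orthogonal with $hP_1=P_1$ and $h'Q_3=Q_3$. The same is true of Haar measure. Suppose that two orthogonal matrices $V,\tilde V$ have the same *corner* $P_1^*VQ_3=P_1^*\tilde VQ_3$. The parts of $VQ_3$ and $\tilde VQ_3$ orthogonal to $P_1$ then have the same Gram matrix. Hence $hVQ_3=\tilde VQ_3$ for some $h$ fixing $P_1$, and $h'=(hV)^*\tilde V$ fixes $Q_3$. So $\tilde V=hVh'$. Averaging the indicator of an event over $h$ and $h'$ therefore gives a function of the corner alone, with values in $[0,1]$. It follows that the distance of $V$ from Haar measure is at most the distance between the laws of their corners.

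The corner of $V$ is $Q_1^*\Gamma_1U_2\Gamma_2P_3$. Insert (2.3) for $U_2$, and take polar decompositions of $P_{2\perp}^*\Gamma_1^*Q_1$ and $Q_{2\perp}^*\Gamma_2P_3$. This shows that the corner is distributed as

$$C^*D+(I-C^*C)^{1/2}\,O_q\,(I-D^*D)^{1/2},\tag{3.6}$$

where $O_q$ is the leading $q\times q$ block of a Haar matrix of order $m-q$.

We now use a theorem of Jiang [12]: if $q=o(\sqrt m)$, then $\sqrt m$ times the leading $q\times q$ block of a Haar orthogonal matrix of order $m$ is at distance $o(1)$ from a matrix of independent standard normal entries. This disposes of the corner of a Haar matrix. Applied in order $m-q$, it also shows that $\sqrt m$ times (3.6) is at distance $o(1)$ from the normal law with mean $\sqrt m\,C^*D$ and covariance

$$\frac m{m-q}\,(I-D^*D)\otimes(I-C^*C).$$

By (3.5) and $q/m\le\theta$, the $q^2$ eigenvalues $\lambda_i$ of this covariance are $1+O(\theta)$. Also $\|C^*D\|_F\le\theta$. The relative entropy of this normal law with respect to the standard one is

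$$\frac12\Big(m\|C^*D\|_F^2+\sum_i(\lambda_i-1-\log\lambda_i)\Big)=O(m\theta^2+q^2\theta^2)=O(m^{-1/10}).$$

By Pinsker's inequality their distance tends to zero. All these estimates are uniform in $\tau$ and in the keys satisfying (3.5). Averaging over the key, we find $\omega_m\to0$ such that, given $\tau$, the law of $V$ is within $\omega_m/2$ of Haar measure. The same argument applies to $V'$.

Consequently the conditional laws of $V$ and $V'$ dominate measures with Haar densities $\varphi$ and $\psi$. These densities take values in $[0,1]$ and have integrals at least $1-\omega_m/2$. Let $\mathcal B$ be the set of orthogonal matrices within $\sigma$ of $W$. Its Haar measure is $\Pr(\mathcal E)>0$. Since $V,V'$ are independent given $\tau$, and $\varphi\psi\ge\varphi+\psi-1$,

$$\begin{aligned}\Pr(\mathcal E\mid\tau)&\ge\iint \mathbf 1_{\mathcal B}(VV')\,\big(\varphi(V)+\psi(V')-1\big)\,dV\,dV'\\&=\Pr(\mathcal E)\Big(\int\varphi+\int\psi-1\Big)\ge(1-\omega_m)\Pr(\mathcal E).\end{aligned}$$

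Integrating over the accepting records and dividing by $\Pr(\mathcal E)$ gives (3.4). □

Alternating public random maps with secret keys is the idea of the Even–Mansour cipher [7]. Comparing the probabilities of records, and splitting the product into two well-mixed halves, are devices from the analysis of its iterated form [13]. Haar matrices separated by keys of the type (3.1) are used by Ananth et al. [1] against quantum queries. Those results do not apply directly here, since a matrix-vector product returns all coordinates of its result exactly.

**4. Solving general linear systems.** Two upper bounds are immediate. The first comes from exhaustive search. For $k=0,1,\dots$ we apply all words of length at most $k+1$ to $b$, and minimize the residual over the span of those of length at most $k$. This succeeds within

$$2^{\operatorname{opt}+2}\tag{4.1}$$

products.

The second comes from LSQR. If $\operatorname{cond}(A)\le\kappa$, the Chebyshev bound for its relative residual after $2d$ products is $1/\cosh\big(d\log\frac{\kappa+1}{\kappa-1}\big)\le1/\cosh(2d/\kappa)$. Thus LSQR succeeds within $N+2$ products, where

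$$N=\kappa\operatorname{arccosh}(1/\varepsilon).\tag{4.2}$$

The next theorem shows that the second bound is asymptotically exact even when $\operatorname{opt}=O(\log N)$. In particular the first bound cannot be made subexponential.

THEOREM 3. *There is an absolute constant $c$, and for each $0<\delta<1$ there is a number $\kappa_0(\delta)$, such that the following holds. Let $\kappa\ge\kappa_0(\delta)$, $0<\varepsilon\le1/2$, and $\eta>0$, and define $N$ by (4.2). There is a random system $Ax=b$, of order at most $cN^5\log N$, with these properties.*

(a) *Every realization satisfies $\operatorname{cond}(A)\le\kappa$ and $\|A-A^*\|\le\delta\|A\|$.*

(b) *Every realization has a scheme of length at most $c\log N$ and width at most $c$ whose output satisfies $\|I-Af(A)\|\le\eta$.*

(c) *Every method that uses at most $(1-\delta)N$ products succeeds with probability at most $\delta$.*

*Proof.* We construct a hard symmetric matrix $M$, hide its inverse by Theorem 2, and assemble the pieces in one block tridiagonal matrix. "Large" will mean large in terms of $\delta$. Put

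$$\alpha=\operatorname{arccosh}(1/\varepsilon),\quad \beta=\frac{\delta}{200},\quad \kappa'=\frac{\kappa}{1+\delta/3},\quad k=\lfloor(1-\delta)N\rfloor,\quad d=\lceil k/2\rceil .$$

Since $\alpha>1.3$, $N$ is large when $\kappa$ is.

*The symmetric system.* Let $t_0,\dots,t_d$ be the extremal points of the Chebyshev polynomial of degree $d$ on $[\kappa'^{-2},1]$, and let $l_i$ be the Lagrange polynomials for these points. The numbers $l_i(0)$ alternate in sign. Interpolating the Chebyshev polynomial therefore gives

$$\Lambda:=\sum_i|l_i(0)|=\cosh(d\lambda),\qquad\lambda=\log\frac{\kappa'+1}{\kappa'-1}.$$

Let $A_0$ be diagonal with the $2d+2$ entries $\pm\sqrt{t_i}$. Let $b_0$ be the unit vector with corresponding entries $(|l_i(0)|/(2\Lambda))^{1/2}$. A scheme of length $k$ leaves a residual $\pi(A_0)b_0$, where $\pi(0)=1$ and $\deg\pi\le2d+1$. Interpolation of the even part of $\pi$ and the Cauchy–Schwarz inequality yield

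$$1=\sum_il_i(0)\,\frac{\pi(\sqrt{t_i})+\pi(-\sqrt{t_i})}2\le\Lambda\,\|\pi(A_0)b_0\|.$$

Thus $\rho_k(A_0,b_0)\ge1/\cosh(d\lambda)$. Since $\lambda\le2/(\kappa'-1)$, for large $\kappa$ we have

$$d\lambda\le\alpha\,\frac{(1-\delta)\kappa+1}{\kappa'-1}\le\Big(1-\frac\delta2\Big)\alpha\le\alpha-\frac\delta2 .$$

The derivative of $\log\cosh$ exceeds $1/2$ on $[\alpha-\delta/2,\alpha]$. Hence $\rho_k(A_0,b_0)\ge e^{\delta/4}\varepsilon$.

Apply Theorem 1 to $(A_0,b_0)$ with $\mu=\lceil N^3\rceil$ and $t=\delta/4$, noting that $(1-\delta/4)e^{\delta/2}>1$. We obtain a random symmetric matrix $M$ of order $n_1=O(N^4)$, with $\|M\|\le1$ and $\|M^{-1}\|\le\kappa'$, and a random unit vector $b_1$. For large $N$, the output $x_1$ of any method that uses at most $k$ products with $M$ satisfies

$$\Pr\big(\|b_1-Mx_1\|>\varepsilon\big)\ge1-\delta/2.\tag{4.3}$$

*Hiding the inverse.* Choose $m=2^\ell$ with $(2N)^5\le m<2(2N)^5$. Then $q\ge2k$. For large $N$ we also have $m\ge2n_1$ and $\omega_m\le\delta/2$. With $T=M^{-1}/\kappa'$, the matrix

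$$W=\begin{bmatrix}T&(I-T^2)^{1/2}\\(I-T^2)^{1/2}&-T\end{bmatrix}\oplus I_{m-2n_1}$$

is orthogonal. Given $(M,b_1)$, draw $U_1,\dots,U_6$ and the key from their law conditioned on the event $\mathcal E$ of Theorem 2, with $\sigma=\eta/\kappa'$.

Each matrix (3.1) is a product of $2\ell$ fixed matrices, each raised to the power $0$ or $1$. Hence

$$\Phi=G_L^{w_L}\cdots G_1^{w_1},\qquad L=8\ell+6,\quad w_j\in\{0,1\}.$$

In the list $G_1,\dots,G_L$ each $U_i$ occurs once, at a fixed position, and all other entries are fixed matrices. The key enters this formula only through the exponents.

Regard $\mathbb R^{2Lm}$ as $2L$ slots of dimension $m$, numbered modulo $2L$ and beginning with slot $0$. Define four symmetric matrices of norm one as follows, with $j=1,\dots,L$.

- $R_1$ exchanges the contents of slots $2j-2$ and $2j-1$.
- $R_2$ maps slot $2j-2$ to slot $2j-1$ by $G_j$, and slot $2j-1$ to slot $2j-2$ by $G_j^*$.
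- $R_3$ exchanges the contents of slots $2j-1$ and $2j$.
- $R_4$ projects on the first $n_1$ coordinates of slot $0$.

The product $R_3R_{1+w_j}$ maps slot $2j-2$ to slot $2j$ by $G_j^{w_j}$. Put $\hat M=M\oplus I$, of order $2Lm$, and

$$Y=I-R_4+\kappa'R_4\,(R_3R_{1+w_L})\cdots(R_3R_{1+w_1})\,R_4.\tag{4.4}$$

Then $Y=\kappa'\Phi_{11}\oplus I$, where $\Phi_{11}$ is the leading block of $\Phi$ of order $n_1$. Since $\|\Phi_{11}-T\|\le\sigma$,

$$\|I-\hat MY\|=\kappa'\|M(T-\Phi_{11})\|\le\eta.\tag{4.5}$$

*The unsymmetric system.* Let $3B$ be the symmetric block tridiagonal matrix with diagonal blocks $0,R_1,0,R_2,0,R_3,0,R_4$ and identity matrices next to the diagonal. Define

$$A=\begin{bmatrix}\hat M&0\\ \beta E&B\end{bmatrix},\qquad E=(I,0,\dots,0)^*.\tag{4.6}$$

We number the nine block rows and columns of $A$ from $0$ to $8$. The vector $b$ is $b_1$ followed by zeros. The order of $A$ is $18Lm=O(N^5\log N)$.

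To prove (a), order the odd-numbered blocks of $B$ before the even-numbered ones. Then

$$3B=\begin{bmatrix}0&J\\J^*&R\end{bmatrix},\qquad B^{-1}=3\begin{bmatrix}-J^{-*}RJ^{-1}&J^{-*}\\J^{-1}&0\end{bmatrix}.\tag{4.7}$$

Here $R=\operatorname{diag}(R_1,\dots,R_4)$, and $J$ is a $4\times4$ block bidiagonal matrix of identities, so that $\|J^{-1}\|\le4$. Hence $\|B\|\le1$ and $\|B^{-1}\|\le60$. For $\kappa'\ge60$ it follows that

$$1\le\|A\|\le1+\beta,\qquad\|A^{-1}\|\le(1+60\beta)\kappa',\qquad\|A-A^*\|=\beta .$$

As $(1+\beta)(1+60\beta)\le1+\delta/3$, this proves (a).

To prove (b), call a matrix *cheap* if it is a polynomial in $A$ and $A^*$ whose coefficients depend only on $\beta$ and whose degree is bounded by an absolute constant. Such a matrix can be applied with a bounded number of products and stored vectors. A bounded number of sums, products, and transpositions preserves cheapness.

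Let $E_{ij}$ have the identity in block $(i,j)$ and zeros elsewhere. The matrix $S=(A-A^*)/\beta=E_{10}-E_{01}$ is cheap, and $-S^2=E_{00}+E_{11}$. The tridiagonal form of $A$ gives

$$E_{21}=-3(I+S^2)AS^2,\qquad E_{11}=E_{21}^*E_{21},\qquad E_{10}=E_{11}S,\qquad E_{00}=E_{10}^*E_{10}.$$

For $j=2,\dots,7$ it gives

$$E_{jj}=E_{j,j-1}E_{j,j-1}^*,\qquad E_{j+1,j}=3(I-E_{00}-\dots-E_{jj})AE_{jj}.$$

Thus every $E_{ij}$ is cheap. So are the four matrices

$$I_9\otimes R_j=3\sum_{i=0}^8E_{i,2j}\,A\,E_{2j,i}.$$

By (4.7), $D=0\oplus B^{-1}$ is cheap as well. Formula (4.4) now shows that

$$\Psi=D+(E_{00}-\beta DE_{10})(I_9\otimes Y)=\begin{bmatrix}Y&0\\-\beta B^{-1}EY&B^{-1}\end{bmatrix}$$

equals $f(A)$ for a scheme of length $O(L)=O(\log N)$ and bounded width. Since $A\Psi=\hat MY\oplus I$, (4.5) proves (b).

To prove (c), take a method that uses at most $k$ products, and let $x_1$ consist of the first $n_1$ components of its output. The first $n_1$ components of the residual are $b_1-Mx_1$. So the method fails on the event

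$$\mathcal F=\{\|b_1-Mx_1\|>\varepsilon\}.$$

A product with $A$ or $A^*$ can be computed, without the key, from one product with $M$ and one with each $U_i$ and each $U_i^*$.

Suppose first that (4.6) is built from unconditioned Haar matrices $U_i$, independent of $(M,b_1)$. They can then be regarded as random numbers of a method for $Mx_1=b_1$. By (4.3), $\Pr(\mathcal F)\ge1-\delta/2$ in this case.

Next fix $(M,b_1)$. Running the method and accepting on $\mathcal F$ is a test in the sense of § 3, because $2k\le q$. By Theorem 2, conditioning on $\mathcal E$ leaves at least the fraction $1-\omega_m$ of the probability of $\mathcal F$. Averaging over $(M,b_1)$, we find for our random system that

$$\Pr(\mathcal F)\ge(1-\delta/2)^2\ge1-\delta.$$

This proves (c). □

The scheme in (b) does not rely on extreme cancellation. Each of the $O(\log N)$ factors of the long product in (4.4) is a fixed polynomial whose value has norm one. For fixed $\delta$, a perturbation of $A$ of norm $o(1/(\kappa\log N))$ therefore changes $\|I-Af(A)\|$ by $o(1)$. Note also that the gap is exponential both for fixed $\varepsilon$ as $\kappa\to\infty$ and for fixed $\kappa\ge\kappa_0(\delta)$ as $\varepsilon\to0$.

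COROLLARY. *Let $\kappa\ge\kappa_0(1/2)$ and $0<\varepsilon\le1/2$. Consider all systems, of any order, with $\operatorname{cond}(A)\le\kappa$. The infimum of the numbers $R$ for which some method is $R$-competitive on this class at tolerance $\varepsilon$ lies between two positive absolute multiples of $N/\log N$.*

*Proof.* Apply Theorem 3 with $\delta=1/2$ and $\eta=\varepsilon$. If $R(c\log N+1)\le N/2$, an $R$-competitive method stopped after $N/2$ products would succeed with probability at least $2/3$. This contradicts (c).

Conversely, run exhaustive search and LSQR alternately, one product at a time. The cost is at most $2\min(2^{\operatorname{opt}+2},N+2)$. If $\operatorname{opt}\le\frac12\log_2N$, this is at most $8\sqrt N$. Otherwise it is $O(N/\log N)\operatorname{opt}$. □

**5. A minimal residual method for matrices with a commutator of low rank.** If $A$ is normal, the words of length at most $k$ span only $O(k^2)$ dimensions. These spaces underlie the condensed form of Elsner and Ikramov [6] and the polyanalytic methods of Huhtanen [11]. Generating a basis one vector at a time takes in general of order $k^2$ products. We show that the basis need not be generated. The vectors $b,Ab,\dots,A^{k+1}b$ already determine the residual norm of every scheme of length $k$.

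We treat a general matrix at once. Let

$$C=A^*A-AA^*,\qquad r=\operatorname{rank}C.$$

Suppose that $C=K_0\Theta K_0^*$, where $K_0$ has first column $b$. Put $K_h=A^hK_0$, and let $\mathcal S_{ij}$ be the space of all vectors

$$v=\sum_{l=0}^{j}\sum_{h=0}^{i}(A^*)^lK_hd_{lh}\tag{5.1}$$

with arbitrary coefficient vectors $d_{lh}$.

ALGORITHM 1. Minimal Residual over Ordered Words.

(1) Initialization.

> If $A$ is known to be normal, set $K_0=b$ and $\Theta=0$.
>
> Otherwise apply $C$ to independent standard normal vectors $g_1,g_2,\dots$ until an image lies in the span of the earlier images. Let the columns of $G$ be all the $g_i$ but the last. Set $K_0=(b,CG)$ and $\Theta=\operatorname{diag}\big(0,(G^*CG)^{-1}\big)$.

(2) Loop.

> For $k=0,1,2,\dots$ do
>
> > $K_{k+1}\leftarrow AK_k$
> >
> > For $j=0,\dots,k$, find coefficients $d_{lh}$ that minimize $\|b-Av\|$ over $v\in\mathcal S_{k-j,j}$. If the minimum is at most $\varepsilon\|b\|$, go to (3).
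>
> End loop

(3) Solution.

> $u_l\leftarrow\sum_hK_hd_{lh}$ for $l=0,\dots,j$
>
> $x\leftarrow u_0+A^*(u_1+A^*(u_2+\dots+A^*u_j))$

THEOREM 4. *The minimizations in Algorithm 1 require no products with $A$ or $A^*$. For every nonsingular $A$ and every $\varepsilon\ge0$, the algorithm succeeds with probability one within*

$$(r+2)\operatorname{opt}+5(r+1)\tag{5.2}$$

*products. If $A$ is known to be normal, it is deterministic and uses at most $2\operatorname{opt}+1$ products.*

*Proof.* Write $C=Q\Delta Q^*$, where $\Delta$ is nonsingular of order $r$ and $Q$ has orthonormal columns. Almost surely $Q^*(g_1,\dots,g_r)$ is nonsingular. The initialization then stops at $g_{r+1}$, after $4(r+1)$ products. Substitution gives

$$K_0\Theta K_0^*=CG(G^*CG)^{-1}G^*C=C.$$

Repeated use of $AA^*=A^*A-C$ yields

$$A(A^*)^lK_h=(A^*)^lK_{h+1}-\sum_{t=0}^{l-1}(A^*)^tK_0\,\Theta\,(K_{l-1-t}^*K_h).\tag{5.3}$$

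Hence

$$A\mathcal S_{ij}\subset\mathcal S_{i+1,j},\qquad A^*\mathcal S_{ij}\subset\mathcal S_{i,j+1}.\tag{5.4}$$

At step $k$ we know the matrices $K_l^*K_h$ for $l,h\le k+1$. As long as both indices of the space stay at most $k+1$, these matrices let us pass from coefficients of $v$ to coefficients of $Av$, by (5.3). Coefficients of $A^*v$ are obtained by a shift. We can also evaluate $K_0^*v=\sum_{l,h}K_l^*K_hd_{lh}$. Starting from the columns of $K_0$, we can therefore compute $K_0^*wK_0$ for every word $w$ with at most $k+1$ factors $A$ and at most $k+1$ factors $A^*$.

On $\mathcal S_{k-j,j}$ the function $\|b-Av\|^2$ is quadratic in the $d_{lh}$. Its coefficients come from the entries of $K_0^*wK_0$ for

$$w=I,\qquad w=A(A^*)^lA^h,\qquad w=(A^*)^{h}A^{l}A^*A(A^*)^{l'}A^{h'},$$

where $h,h'\le k-j$ and $l,l'\le j$. These words have at most $k+1$ factors of each kind. This proves the first assertion.

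By (5.4), a scheme with $i$ products by $A$ and $j$ products by $A^*$ returns a vector in $\mathcal S_{ij}$. So the loop ends at some $k\le\operatorname{opt}$, having used $(r+1)(k+1)$ products. Step (3) uses $j\le k$ more. Adding these counts gives both bounds. □

The remaining work is polynomial in $k$, $r$, and the order of $A$. Neither $r$ nor $\operatorname{opt}$ has to be known in advance.

**6. Two examples and relation to other methods.** The first example shows that the factor of order $r$ in (5.2) is necessary. The second shows that growing storage is necessary. In both we evaluate a polynomial by forming powers of one matrix and applying Horner's rule in another, in the manner of Paterson and Stockmeyer [19].

*Example* 1. Let $s\ge2$ and $n=s^2$. Put $A=H+S$ and $b=e_1$. Here $H=G+G^*$, where $G$ is a standard normal matrix of order $n$, and

$$S=\sum_{i=1}^{s-1}(e_{i+1}e_i^*-e_ie_{i+1}^*).$$

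The commutator $A^*A-AA^*=2(HS-SH)$ has rank at most $2s$.

THEOREM 5. *In Example 1, almost surely $A$ is nonsingular and $\operatorname{opt}(A,b,0)\le4s-4$. For each $0<\delta<1$ there is an $\varepsilon>0$, depending only on $s$ and $\delta$, at which every method with at most $s^2/2-2$ products succeeds with probability at most $\delta$.*

*Proof.* Let $E=(e_1,\dots,e_s)$. The determinants of $A$ and of $(E,HE,\dots,H^{s-1}E)$ are nonzero polynomials in $H$. For the first take $H=I$. For the second take $H$ block tridiagonal with identity blocks of order $s$ next to the diagonal. Thus almost surely $A^{-1}b=\sum_{j<s}H^jEc_j$ for suitable vectors $c_j$.

The vectors $b,Sb,\dots,S^{s-1}b$ span the range of $E$. So $s-1$ applications of $S$ and $s-1$ applications of $H$ produce the solution. Each application costs two products.

Now consider a method with $k$ products, where $p=k+2\le n/2$, and fix its random numbers. Since $S$ is fixed, we may let it multiply by $H$ instead. Add $b$ as a first request and $x$ as a last one. Then orthonormalize the requests, replacing redundant ones by new directions. This gives orthonormal vectors $q_1=b,q_2,\dots,q_p$, each determined by the earlier answers, whose span contains $x$.

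Given $Hq_1,\dots,Hq_{j-1}$, the compression of $H$ to the complement of $q_1,\dots,q_{j-1}$ has the same law as $H$ in the smaller dimension. This follows by induction from orthogonal invariance and the independence of the entries; compare [23]. As $2j-1<n$, we can choose a unit vector $u$ orthogonal to $q_1,\dots,q_j$ and to $Aq_1,\dots,Aq_{j-1}$. Conditionally, $u^*Aq_j$ is normal with variance $2$. Hence the distance $d_j$ of $Aq_j$ from $\operatorname{span}(b,Aq_1,\dots,Aq_{j-1})$ satisfies $\Pr(d_j\le t)\le t$.

Computing the volume spanned by $b,Aq_1,\dots,Aq_p$ in two orders, we get

$$d_1\cdots d_p\le\|b-Ax\|\,\|A\|^p.$$

Take $t=\delta/n$, and choose $a\ge1$ with $\Pr(\|A\|>a)\le\delta/2$. With probability at least $1-\delta$, the residual then exceeds $\varepsilon=(t/a)^n$. □

Suppose that a method is $R$-competitive, at all tolerances, on the matrices whose commutator has rank at most $r$. Theorem 5 with $s=\lfloor r/2\rfloor$ gives $R\ge r/16-O(1)$. By Theorem 4, $R=5(r+1)$ is attained.

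*Example* 2. Let $n=2p$, let $b=(1,\dots,1)^*$, and let $A$ be the normal block diagonal matrix with blocks

$$\begin{bmatrix}x_i&-y_i\\y_i&x_i\end{bmatrix},\qquad i=1,\dots,p.$$

We identify $\mathbb R^{2p}$ with $\mathbb C^p$. Then $A$ multiplies the $i$th component by $\zeta_i=x_i+\mathrm iy_i$, and $A^*$ multiplies it by $\bar\zeta_i$.

THEOREM 6. *For almost every $(\zeta_1,\dots,\zeta_p)\in\mathbb C^p$ we have $\operatorname{opt}(A,b,0)\le6\lceil\sqrt p\,\rceil$. Moreover, there is an $\varepsilon>0$, depending on $A$, such that every scheme of length $k$ and width $s$ with relative residual at most $\varepsilon$ satisfies*

$$s(2k+1)\ge p.\tag{6.1}$$

*Proof.* Let $d=\lceil\sqrt p\,\rceil$. The $p\times d^2$ matrix with entries $x_i^hy_i^{2l}$, $0\le h,l<d$, has rank $p$ when the points $(x_i,y_i^2)$ are distinct points of a $d\times d$ grid. It therefore has rank $p$ almost everywhere. So there are real polynomials $u,v$, of degree less than $d$ in each variable, with

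$$1/\zeta_i=u(x_i,y_i^2)+\mathrm iy_i\,v(x_i,y_i^2).$$

Let $H$ and $S$ be the symmetric and skew-symmetric parts of $A$. Then $A^{-1}=u(H,-S^2)+Sv(H,-S^2)$. Forming $S^lb$ for $l<2d$ and applying Horner's rule in $H$ takes fewer than $6d$ products.

For the second assertion, fix one of the finitely many pairs $(s,k)$ that violate (6.1). We describe a scheme by lists of $s$ polynomials whose spans contain the spaces $\mathcal V_j$. Choosing $g_j$ in (2.1) takes $s$ parameters, and appending $z_jg_j$ gives a list of $s+1$ polynomials. Since $\dim\mathcal V_j\le s$, the space $\mathcal V_j$ is contained in the image of a hyperplane of the coefficient space $\mathbb R^{s+1}$. Such a hyperplane has a basis $e_i+a_ie_{i_0}$, $i\ne i_0$, for some $i_0$. The next list thus takes $s$ more parameters. The output takes another $s$. Apart from finitely many discrete choices, $f$ therefore depends polynomially on $s(2k+1)<p$ parameters.

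Let $\pi$ be $1-zf$ with the variables made to commute, and let $\|\pi\|\ge1$ be the norm of its coefficient vector. The residual has components $(1+\mathrm i)\pi(\zeta_i,\bar\zeta_i)$. Let $\Pi$ be the closure of the set of all $\pi/\|\pi\|$. Semialgebraic images and closures do not increase dimension [14], so $\Pi$ is a compact semialgebraic set of dimension less than $p$.

Each member of $\Pi$ is a nonzero polynomial. Its zero set in the plane therefore has dimension at most one. Hence the tuples $(\zeta_1,\dots,\zeta_p)$ at all of whose entries some member of $\Pi$ vanishes form a semialgebraic set of dimension less than $2p$. This is a null set. Outside it, compactness gives a positive lower bound for $\sum_i|\pi(\zeta_i,\bar\zeta_i)|^2$ on $\Pi$. Since $\|\pi\|\ge1$ before normalization, the residuals of all the schemes considered are bounded away from zero. □

For almost every matrix in Example 2, exact solution takes $n$ steps of GMRES or $n/2$ steps of LSQR. It takes at least a constant multiple of $n$ products with USYMQR started from $b$, or with any other scheme of bounded width. Algorithm 1 needs $O(\sqrt n)$. The conflict between optimality and short recurrences found by Faber and Manteuffel [8], and surveyed in [9], [10], thus returns once optimality is measured against all subspaces that $A$ and $A^*$ can generate.

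**7. Conclusions.** With products by both $A$ and $A^*$, a minimization property over some subspace is available for every matrix [21]. The stronger property that MINRES enjoys, of being as fast as any scheme on each system, is not. We have shown that the best competitive ratio

- is of order $N/\log N$ for general matrices, for large $\kappa$ and $\varepsilon\le1/2$,
- is of order $r+1$, taken over all tolerances, when $A^*A-AA^*$ has rank at most $r$,
- is at most two for normal matrices, but
- is unbounded even for normal matrices if the method must run a scheme of bounded width and all tolerances are admitted.

These statements count products in exact arithmetic, and they say nothing about methods that inspect the entries of $A$. The matrices of Theorem 3 are specially constructed, and the constant $c$ is large. The exact base of the exponential gap remains open. Algorithm 1 works with moments and should not be expected to be numerically stable as written. A stable method with the same guarantee for normal matrices would be of practical interest.
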